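\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\ul}{\underline}
\newcommand{\sub}{\hookrightarrow}

\begin{document}
\title{Exact Conditions for the Equivalence of Structural Resolution and SLD-Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Structural resolution (S-resolution) rewrites a goal by term-matching for as long as it can, and only then instantiates it by unification. Fu and Komendantskaya proved it operationally equivalent to SLD-resolution for productive programs with non-overlapping heads.

We replace this sufficient condition by an exact one. Call a program \emph{coherent} if any two of its heads that unify are variants. Set aside the programs in which every head has distinct variables as its arguments, since there the two procedures coincide. For all other programs, they have the same fair derivations, finite and infinite, with the same proof terms and answers, if and only if the program is coherent and productive. For terminating derivations coherence alone suffices, and no weaker condition on heads does. We also compare the procedures by their answers only. For productive programs without existential variables, completeness of S-resolution is equivalent to a local condition on overlaps. For arbitrary programs, we give a proof system that derives exactly the answers of S-resolution to atomic queries. Whether the two procedures succeed on the same atomic queries is $\Pi^0_2$-complete in general, and EXPTIME-complete for function-free programs and queries.
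\end{abstract}

\section{Introduction}

A logic program $\Phi$ is a finite set of Horn formulas. SLD-resolution answers a query by repeatedly unifying an atom with the head of a formula and replacing it by the body. Structural resolution \cite{JKK,FK} splits this step in two. A \emph{term-matching} step $\to$ replaces an atom that is already an instance of a head. A \emph{substitutional} step $\sub$ applies a unifier to the goal, and is allowed only when no term-matching step is possible. A program is \emph{productive} if term-matching always terminates, so that an infinite derivation can be observed in finite stages. As in \cite{FK}, we call the two procedures LP-Unif and LP-Struct, and write $\leadsto$ for an SLD step.

The priority given to term-matching can lose answers.

\begin{example}\label{ex:member}
The usual program for list membership is productive:
\begin{center}
$\kappa_1:\ \Rightarrow \mathrm{Member}(x,\mathrm{cons}(x,z))$

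$\kappa_2: \mathrm{Member}(x,z)\Rightarrow \mathrm{Member}(x,\mathrm{cons}(y,z))$
\end{center}
LP-Unif solves the query $\mathrm{Member}(v,\mathrm{cons}(\mathrm a,\mathrm{nil}))$ with $\kappa_1$. But only the head of $\kappa_2$ matches this query. So LP-Struct must rewrite it to $\mathrm{Member}(v,\mathrm{nil})$, and fails.
\end{example}

Earlier work responds to this problem in three ways.

-- One can restrict the program. Fu and Komendantskaya \cite[Theorems 10 and 11]{FK} assume that it is \emph{non-overlapping}, that is, no two heads unify. They show that the two procedures then reach the same normal forms, and that they simulate each other if the program is also productive. The later versions \cite{FKlopstr,FKjournal} keep these hypotheses.

-- One can transform the program. The realizability transformation of \cite{FK} enforces both hypotheses by adding a proof argument to every predicate; see also \cite{FAK}.

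-- One can change the procedure. Rewriting trees keep all alternative formulas available, and proof search with them is complete for all programs \cite{JKK,KJS}. Li \cite{Li} notes that completeness also returns if term-matching loses its priority.

We keep LP-Struct as it is and ask exactly when it agrees with LP-Unif. Overlap by itself is not the obstacle.

\begin{example}\label{ex:member2}
Replace $\kappa_1$ in Example~\ref{ex:member} by
\begin{center}
$\kappa_3: \mathrm{Eq}(x,y)\Rightarrow \mathrm{Member}(x,\mathrm{cons}(y,z))$
\qquad $\kappa_4:\ \Rightarrow \mathrm{Eq}(x,x)$
\end{center}
The two heads for Member are now identical, and LP-Struct succeeds:
\[
\{\mathrm{Member}(v,\mathrm{cons}(\mathrm a,\mathrm{nil}))\}\to_{\kappa_3}\{\mathrm{Eq}(v,\mathrm a)\}\sub_{\kappa_4}\{\mathrm{Eq}(\mathrm a,\mathrm a)\}\to_{\kappa_4}\emptyset .
\]
\end{example}

This program is \emph{coherent}: heads that unify are equal up to renaming. Our main result, Theorem~\ref{thm:fair} in Section~\ref{sec:equiv}, says that the two procedures have the same fair derivations, with the same proof terms and answers, exactly when the program is coherent and productive. The only exception is a degenerate class in which unification is just matching. For terminating derivations coherence suffices (Theorem~\ref{thm:finite}). Compared with \cite{FK}, the hypothesis is weaker, the conclusion also preserves proof terms and fairness, and there is a converse.

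If proof terms are ignored, some incoherent programs behave well too. Section~\ref{sec:answers} characterises completeness of LP-Struct for productive programs without existential variables. Section~\ref{sec:hist} gives a proof system for the answers of LP-Struct to atomic queries, valid for all programs, and determines how hard it is to decide whether the two procedures succeed on the same atomic queries. The proofs for that section are in the appendix.

\section{Derivations and Their Proof Terms}\label{sec:prelim}

Terms are finite first-order terms. A program is a finite set of labelled formulas $\kappa: B_1,\dots,B_m\Rightarrow H$, abbreviated $\kappa:\ul B\Rightarrow H$. Quantifiers are implicit, and every use of a formula or head takes a copy with fresh variables. A variable of $\ul B$ that is not in $H$ is \emph{existential}. A \emph{goal} is a finite multiset of atoms, and a \emph{query} is a single atom.

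For atoms or tuples of atoms, $X\le Y$ means that $Y$ is an instance of $X$; we also say that $X$ \emph{generalises} $Y$. We write $X\approx Y$ if they are variants, and $X<Y$ if $X\le Y$ and $X\not\approx Y$. Most general unifiers (mgus) mention only the variables of the expressions being unified. An atom is \emph{matchable} if it is an instance of some head, and \emph{stuck} if it unifies with no head. Both properties are preserved by instantiation.

\begin{definition}[Reductions \cite{FK}]
Let $\kappa:\ul B\Rightarrow H$ be in $\Phi$.
\begin{itemize}
\item $\Gamma\cup\{A\}\to_\kappa\Gamma\cup\sigma\ul B$, if $\sigma H=A$ and $\sigma$ binds only variables of $H$.
\item $\Gamma\cup\{A\}\leadsto_\kappa\gamma\Gamma\cup\gamma\ul B$, if $\gamma$ is an mgu of $A$ and $H$.
\item $\Gamma\cup\{A\}\sub_\kappa\gamma\Gamma\cup\{\gamma A\}$, if $\gamma$ is an mgu of $A$ and $H$.
\end{itemize}
The first two steps \emph{resolve} the occurrence $A$. A goal is \emph{$\to$-normal} if it has no matchable atom. $\Phi$ is \emph{productive} if it has no infinite sequence of $\to$ steps.
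\end{definition}

A $\to$ step is a $\leadsto$ step that instantiates no variable of the goal.

\begin{definition}[Derivations]
An \emph{LP-Unif derivation} is a finite or infinite sequence of $\leadsto$ steps. An \emph{LP-Struct derivation} is a finite or infinite sequence of $\to$ and $\sub$ steps in which $\sub$ is applied only to $\to$-normal goals. A derivation of either kind is
\begin{itemize}
\item a \emph{refutation} if it ends in $\emptyset$;
\item \emph{settled} if it is finite and ends in a $\to$-normal goal;
\item \emph{fair} if every atom occurrence is eventually resolved or stuck.
\end{itemize}
Its \emph{partial answers} are the instances $\theta_kG$ of the initial goal $G$, where $\theta_k$ is the composition of the unifiers in the first $k$ steps. The last partial answer of a refutation is its \emph{answer}.
\end{definition}

The settled LP-Struct derivations are the finite paths $\to^\mu\cdot\sub\cdots\to^\mu$ of \cite{FK}. That paper allows an infinite run of $\to$ only from goals with no $\to$-normal form. Allowing it always affects only the degenerate case of Theorem~\ref{thm:fair}.

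The \emph{provable} atoms form the least set that contains $A$ whenever it contains the body of an instance $\ul C\Rightarrow A$ of a formula of $\Phi$. This set is closed under substitution. By induction on the length of a refutation, the answers of both procedures are provable (\emph{soundness}). LP-Unif is \emph{complete}: if $\theta G$ is provable, then $G$ has a refutation whose answer generalises $\theta G$ \cite{Apt}.

We record proof terms as \emph{skeletons}, following Deransart and Ma\l uszy\'nski \cite{DM}. Fix $G=(B_1,\dots,B_n)$ and give its atoms the root addresses $1,\dots,n$. If an address $u$ is labelled by a formula with $m$ body atoms, its children are $u1,\dots,um$.

\begin{definition}[Skeletons]
A \emph{skeleton} $\pi$ is a partial labelling of addresses by formulas, in which every labelled address is a root or a child of a labelled address. Its \emph{frontier} consists of the unlabelled roots and children.

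For each labelled $u$, take a separate copy $B_{u1},\dots,B_{um}\Rightarrow H_u$ of $\pi(u)$. A finite $\pi$ is \emph{solvable} if the equations $B_u=H_u$, for all labelled $u$, have a simultaneous mgu $\theta_\pi$. Its \emph{state} $\st(\pi)$ consists of $\theta_\pi G$ and the goal formed by the atoms $\theta_\pi B_u$ on the frontier. States are taken up to renaming.
\end{definition}

The skeleton of a derivation labels each resolved occurrence by the formula that resolved it. It is thus a tuple of proof terms $\kappa\,p_1\dots p_m$, possibly infinite and possibly with holes. The next lemma is the standard fact behind the switching lemma for SLD-resolution \cite{Lloyd,DM}.

\begin{lemma}\label{lem:skel}
Let $\pi$ be finite and solvable.
\begin{enumerate}
\item Every skeleton $\rho\subseteq\pi$ is solvable, and $\theta_\pi$ is an instance of $\theta_\rho$.
\item Let $\pi'$ extend $\pi$ by labelling a frontier address $u$ with $\kappa$. Then $\pi'$ is solvable iff the atom at $u$ in $\st(\pi)$ unifies with the head of $\kappa$. In that case the step $\leadsto_\kappa$ at $u$ leads from $\st(\pi)$ to $\st(\pi')$.
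\end{enumerate}
In particular, a finite LP-Unif derivation ends in the state of its skeleton.
\end{lemma}
\begin{proof}
The equations of $\rho$ are among those of $\pi$, which gives 1. For 2, let $\theta$ be an mgu of a set $E$ of equations. Then $E\cup E'$ is unifiable iff $\theta E'$ is, and if $\gamma$ is an mgu of $\theta E'$ then $\gamma\theta$ is an mgu of $E\cup E'$. Apply this with $E'=\{B_u=H_u\}$, noting that $\theta_\pi$ does not touch the new copy of $\kappa$. \qed
\end{proof}

\begin{definition}[Equivalence]
Two derivations from the same goal \emph{agree} if they have the same skeleton, every partial answer of either generalises some partial answer of the other, and, when finite, they end with the same partial answer and goal up to renaming. LP-Struct and LP-Unif are \emph{equivalent on fair derivations} if, from every goal, each fair derivation of either procedure agrees with a fair derivation of the other. \emph{Equivalence on settled derivations} is defined in the same way.
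\end{definition}

Infinite derivations that agree thus approximate the same, possibly infinite, answer.

\section{Operational Equivalence of LP-Struct and LP-Unif}\label{sec:equiv}

\begin{definition}[Coherence]
$\Phi$ is \emph{coherent} if any two of its heads that have a common instance are variants. It is \emph{flat} if every head has the form $P(x_1,\dots,x_n)$ with distinct variables $x_i$.
\end{definition}

Non-overlapping programs and flat programs are coherent. Coherence can be tested in polynomial time by unifying pairs of heads. We begin with the two simulations.

\begin{lemma}\label{lem:su}
Suppose $\Phi$ is coherent. Every settled (respectively, fair) LP-Struct derivation agrees with a settled (respectively, fair) LP-Unif derivation.
\end{lemma}
\begin{proof}
Consider a step $\sub_\kappa$ at an occurrence $u$. Afterwards $u$ is matchable, and so never stuck. As the derivation is settled or fair, $u$ is later resolved by some step $\to_{\kappa'}$. This happens before any further $\sub$ step, since such a step needs a $\to$-normal goal. The steps in between are $\to$ steps that involve neither $u$ nor its descendants, and they instantiate nothing. So we can move $\to_{\kappa'}$ to just after $\sub_\kappa$.

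The atom then at $u$ is a common instance of the heads of $\kappa$ and $\kappa'$. These heads are therefore variants, and the two steps together are, up to renaming, the step $\leadsto_{\kappa'}$ at $u$. Do this for every $\sub$ step, and read the remaining $\to$ steps as $\leadsto$ steps. This preserves the skeleton, the partial answers, the successive instances of each unresolved occurrence, and the last goal if there is one. \qed
\end{proof}

\begin{lemma}\label{lem:us}
Suppose $\Phi$ is coherent. Every settled LP-Unif derivation agrees with a settled LP-Struct derivation. If $\Phi$ is also productive, every fair LP-Unif derivation agrees with a fair LP-Struct derivation.
\end{lemma}
\begin{proof}
Let $d$ be a settled or fair LP-Unif derivation with skeleton $\pi$, and let $\pi_k$ be the skeleton of its first $k$ steps. Every finite $\rho\subseteq\pi$ lies in some $\pi_k$, so it is solvable.

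\emph{Claim.} If $\rho\subseteq\pi$ is finite and the atom $A$ at a frontier address $u$ of $\st(\rho)$ is matchable, then $\pi(u)$ is defined and its head matches $A$.

Suppose $\pi(u)$ is undefined. Then $u$ is on the frontier of every $\pi_k\supseteq\rho$. By Lemma~\ref{lem:skel} it carries an instance of $A$ there, which is matchable. This is impossible, since $d$ is settled or fair. So $\pi(u)$ is defined, and by Lemma~\ref{lem:skel} its head $H_u$ unifies with $A$. Let $H$ be a head with $H\le A$. Then $H$ and $H_u$ have a common instance, so $H_u\approx H\le A$. This proves the claim.

We build an LP-Struct derivation through the states $\st(\rho)$, starting with the empty $\rho$.
\begin{enumerate}
\item[(a)] If some frontier atom is matchable, say at $u$, apply $\to_{\pi(u)}$ to it. The claim allows this.
\item[(b)] Otherwise, if $\rho\ne\pi$, let $u$ be the first address resolved by $d$ that is unlabelled in $\rho$. It is on the frontier, since $d$ resolves parents before children. Apply $\sub_{\pi(u)}$ and then $\to_{\pi(u)}$ at $u$.
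\end{enumerate}
By Lemma~\ref{lem:skel}, both cases lead to the state of $\rho$ extended by $u\mapsto\pi(u)$.

If $\pi$ is finite, the process ends in $\st(\pi)$, as $d$ does. Now let $\pi$ be infinite and $\Phi$ productive. Case (a) cannot repeat forever, so (b) occurs infinitely often. After its $k$-th occurrence $\rho\supseteq\pi_k$. Hence the new derivation has skeleton $\pi$. Each $\rho$ lies in some $\pi_k$ and conversely, so Lemma~\ref{lem:skel} gives the condition on partial answers. An occurrence on the frontier of $\pi$ is stuck in some $\st(\pi_k)$, and therefore in $\st(\rho)$ for all $\rho\supseteq\pi_k$. So the new derivation is fair. \qed
\end{proof}

The next two lemmas show that both hypotheses are needed.

\begin{lemma}\label{lem:incoh}
If $\Phi$ is not coherent, there are a head $H$ and a formula $\kappa'$ such that LP-Unif can resolve the query $H$ by $\kappa'$, but no LP-Struct derivation from $\{H\}$ resolves its root by $\kappa'$.
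\end{lemma}
\begin{proof}
Take two unifiable heads that are not variants. One of them, $H$, is not an instance of the other. Let $\kappa'$ be the formula with that other head. The goal $\{H\}$ is not $\to$-normal, so LP-Struct must begin by resolving $H$ with a formula whose head matches it. \qed
\end{proof}

\begin{lemma}\label{lem:unprod}
If $\Phi$ is coherent, but neither flat nor productive, then some fair LP-Unif derivation has a skeleton that no LP-Struct derivation has.
\end{lemma}
\begin{proof}
Take a head $P(\ul t)$ whose arguments are not distinct variables, and let $B=P(\ul x)$ with distinct fresh variables. Then $B$ is not stuck. It is not matchable either: a head matching $B$ would unify with $P(\ul t)$ without being its variant.

Apply K\"onig's lemma to the skeleton of an infinite sequence of $\to$ steps. This gives atoms $C_0,C_1,\dots$ and formulas $\kappa_0,\kappa_1,\dots$ such that $\to_{\kappa_i}$ applies to $C_i$ and produces $C_{i+1}$ as a child. Let $u_0,u_1,\dots$ be the corresponding addresses for the goal $\{C_0,B\}$.

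From this goal, first resolve $B$. Then always resolve an oldest occurrence that is not stuck, using $\kappa_i$ at $u_i$. By induction on $i$, the atom at $u_i$ is always an instance of $C_i$, so this is possible. The resulting LP-Unif derivation is fair, and it resolves $B$ and every $u_i$.

An LP-Struct derivation with the same skeleton must instantiate $B$, so it has a first $\sub$ step. Only finitely many $\to$ steps precede it, and they follow the skeleton. Hence the goal at that point contains a variant of some $C_i$ at $u_i$. It is not $\to$-normal, a contradiction. \qed
\end{proof}

\begin{theorem}[Finite Equivalence]\label{thm:finite}
If $\Phi$ is coherent, then LP-Struct and LP-Unif are equivalent on settled derivations. In particular, they have the same answers with the same proof terms. If $\Phi$ is productive, equivalence on settled derivations also implies coherence.
\end{theorem}
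\begin{proof}
Lemmas~\ref{lem:su} and~\ref{lem:us} give the first statement. If $\Phi$ is productive and incoherent, extend the LP-Unif step of Lemma~\ref{lem:incoh} by $\to$ steps to a settled derivation. No LP-Struct derivation has its skeleton. \qed
\end{proof}

\begin{theorem}[Equivalence of LP-Struct and LP-Unif]\label{thm:fair}
LP-Struct and LP-Unif are equivalent on fair derivations if and only if $\Phi$ is flat, or $\Phi$ is coherent and productive.
\end{theorem}
\begin{proof}
If $\Phi$ is flat, a head matches every atom with which it unifies. So $\leadsto$ coincides with $\to$ up to renaming, and no $\sub$ step applies to a $\to$-normal goal. If $\Phi$ is coherent and productive, use Lemmas~\ref{lem:su} and~\ref{lem:us}.

Conversely, assume equivalence. Every finite LP-Unif derivation extends to a fair one, by always resolving an oldest occurrence that is not stuck. So $\Phi$ is coherent by Lemma~\ref{lem:incoh}. It is then flat or productive by Lemma~\ref{lem:unprod}. \qed
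\end{proof}

Theorems 10 and 11 of \cite{FK} are the non-overlapping case of the following corollary.

\begin{corollary}\label{cor:fk}
Suppose $\Phi$ is coherent.
\begin{enumerate}
\item From every goal, LP-Unif and LP-Struct reach the same irreducible goals with the same partial answers.
\item If a settled LP-Struct derivation leads from $G$ to $G'$, then $G\leadsto^*G'$.
\item If $\Phi$ is productive and $G\leadsto G'$, then a settled LP-Struct derivation leads from $G$ to some $G''$ with $G'\to^*G''$.
\end{enumerate}
\end{corollary}
\begin{proof}
For both procedures, the irreducible goals are those whose atoms are all stuck, and these goals are $\to$-normal. So 1 and 2 follow from Theorem~\ref{thm:finite}. For 3, apply that theorem to $G\leadsto G'\to^*G''$ with $G''$ $\to$-normal. \qed
\end{proof}

\begin{example}
Take any finite set of ground facts for Edge, together with
\begin{center}
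$\kappa_1:\mathrm{Edge}(x,y)\Rightarrow\mathrm{Path}(x,y)$
\qquad
$\kappa_2:\mathrm{Edge}(x,y),\mathrm{Path}(y,z)\Rightarrow\mathrm{Path}(x,z)$
\end{center}
This program is overlapping and not productive. It is coherent, so LP-Struct finds every answer and every finite proof that LP-Unif finds.
\end{example}

Like the non-overlapping condition, coherence looks only at heads. It is the weakest such condition that guarantees even the coarsest form of equivalence.

\begin{proposition}
If $\Phi$ is not coherent, some productive program with the same heads has a query that succeeds in LP-Unif but not in LP-Struct.
\end{proposition}
\begin{proof}
Take $H$ and $\kappa'$ from the proof of Lemma~\ref{lem:incoh}. Give $\kappa'$ the empty body, and give every other formula the body $F$, a new nullary predicate. LP-Unif refutes $\{H\}$ in one step, while LP-Struct must rewrite it to the stuck goal $\{F\}$. \qed
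\end{proof}

Every program can be made coherent without changing its queries. The idea is to choose the formula in a separate matching step, much as the or-nodes of rewriting trees do \cite{JKK}.

\begin{definition}[Dispatch Transformation]
For each $\kappa:\ul B\Rightarrow P(\ul t)$ in $\Phi$, take a new predicate $P_\kappa$ and distinct variables $\ul x,z$. Let $0$ be a constant. The programs $D(\Phi)$ and $D_0(\Phi)$ replace $\kappa$ by two formulas:
\[
\begin{array}{lll}
D(\Phi):\quad & P_\kappa(\ul x)\Rightarrow P(\ul x),\quad & \ul B\Rightarrow P_\kappa(\ul t);\\
D_0(\Phi):\quad & P_\kappa(\ul x,z)\Rightarrow P(\ul x),\quad & \ul B\Rightarrow P_\kappa(\ul t,0).
\end{array}
\]
\end{definition}

\begin{proposition}\label{prop:dispatch}
$D(\Phi)$ and $D_0(\Phi)$ are coherent. On the predicates of $\Phi$, they prove the same atoms as $\Phi$, and their LP-Struct answers are exactly the LP-Unif answers of $\Phi$. The program $D_0(\Phi)$ is always productive, and $D(\Phi)$ is productive iff $\Phi$ is.
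\end{proposition}
\begin{proof}
All heads with predicate $P$ are variants, and each $P_\kappa$ occurs in just one head. In a proof of an atom of $\Phi$, the two formulas for $\kappa$ are always used together. Eliminating $\ul x$ and $z$ from their two equations leaves the equation for $\kappa$. So provability and, by Lemma~\ref{lem:skel}, the LP-Unif answers are unchanged. Now apply Theorem~\ref{thm:finite}.

By K\"onig's lemma, productivity means that $\to$ produces no infinite branch. In $D_0(\Phi)$ a branch stops at the first atom $P_\kappa(\ul s,z)$ that it creates, since $z$ is a variable. In $D(\Phi)$, the two steps for $\kappa$ along a branch amount to one step $\to_\kappa$ of $\Phi$, and conversely. \qed
\end{proof}

\section{Completeness of LP-Struct for Answers}\label{sec:answers}

We now allow LP-Struct to reach an answer by a different proof. Call $\Phi$ \emph{answer-complete} if, whenever $\theta G$ is provable, the goal $G$ has an LP-Struct refutation whose answer generalises $\theta G$. The following condition adapts the coverage conditions used in completeness proofs for logic programs \cite{DM,Drabent}. The added requirement is that the covering head generalises $H$.

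\begin{definition}[Covers]
Let $H$ be a head and $A$ a provable instance of $H$. A \emph{cover} of $(H,A)$ is an instance $\ul C\Rightarrow A$ of a formula whose head generalises $H$, such that $\ul C$ is provable. $\Phi$ is \emph{covered} if every such pair has a cover. It is \emph{decreasingly covered} if, for some well-founded order $\succ$ on atoms, every such pair has a cover with $A\succ C_i$ for all $i$.
\end{definition}

The last step in a proof of $A$ is already a cover, unless it uses a head that overlaps $H$ without generalising it. So only these overlaps need checking, as with critical pairs in term rewriting \cite{BN}. In particular, a coherent program is decreasingly covered: order the provable atoms by the least height of a proof.

\begin{theorem}\label{thm:cover}
Every decreasingly covered program is answer-complete, and every answer-complete program is covered. For productive programs without existential variables, the three properties are equivalent.
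\end{theorem}
\begin{proof}
Let $\Phi$ be decreasingly covered and $\theta G$ provable. We build a derivation with current goal $\Gamma$ and partial answer $I$. We maintain a substitution $\delta$ such that $\delta I=\theta G$ and $\delta\Gamma$ is provable. Initially $\delta=\theta$.

Suppose some $A\in\Gamma$ is matched by a head $H$. Take a decreasing cover of $(H,\delta A)$, and write it as $\tau(\ul B\Rightarrow H')$ for a fresh copy of a formula. Since $H'\le H\le A$, there is a matcher $\sigma$ with $\sigma H'=A$. Rewrite $A$ to $\sigma\ul B$. The substitutions $\delta\sigma$ and $\tau$ agree on the variables of $H'$. Let $\delta$ act as $\tau$ on the other variables of the copy. Then $\delta\sigma\ul B=\tau\ul B$, so the invariant holds and $\delta\Gamma$ decreases in the multiset extension of $\succ$.

Suppose instead that $\Gamma$ is nonempty and $\to$-normal, and pick $A\in\Gamma$. The provable atom $\delta A$ is an instance of some head $H$, so $\delta$ extends to a unifier of $A$ and $H$. Write this unifier as $\delta'\gamma$ with $\gamma$ an mgu. Apply the $\sub$ step with $\gamma$, and replace $\delta$ by $\delta'$. The multiset $\delta\Gamma$ is unchanged, and the first case applies next. The multiset order is well-founded \cite{DeM}, so we reach $\emptyset$ with $I\le\theta G$.

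Now let $\Phi$ be answer-complete, and let $A$ be a provable instance of a head $H$. Take a refutation of $\{H\}$ whose answer generalises $A$. It must begin with a step $\{H\}\to\sigma\ul B$, using a formula whose head generalises $H$. The remaining steps accumulate some $\gamma$, with $\delta\gamma H=A$ for some $\delta$. By soundness, $\delta\gamma\sigma\ul B\Rightarrow A$ is a cover.

Finally, let $\Phi$ be productive and without existential variables. Every instance $\ul C\Rightarrow A$ of a formula is then a step $\{A\}\to\ul C$. So the transitive closure of the relation from $A$ to the $C_i$ is well-founded, and every cover decreases in it. \qed
\end{proof}

\begin{example}
This program for addition is productive and incoherent:
\begin{center}
$\kappa_1:\ \Rightarrow\mathrm{Add}(0,y,y)$ \qquad $\kappa_2:\ \Rightarrow\mathrm{Add}(x,0,x)$

$\kappa_3:\mathrm{Add}(x,y,z)\Rightarrow\mathrm{Add}(\mathrm s(x),y,\mathrm s(z))$
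\end{center}
The two facts cover the instances of their own heads. For the head of $\kappa_3$, only the overlap $\mathrm{Add}(\mathrm s(t),0,\mathrm s(t))$ needs checking. It is covered by $\kappa_3$, since $\mathrm{Add}(t,0,t)$ is provable. So the program is answer-complete.
\end{example}

The restriction on existential variables cannot be dropped.

\begin{example}\label{ex:twice}
Consider the productive program
\begin{center}
$\kappa_1:\ \Rightarrow T(\mathrm a,\mathrm a)$ \qquad $\kappa_2: T(z,w),T(z,w)\Rightarrow T(\mathrm a,z)$
\end{center}
Its only provable atom is $T(\mathrm a,\mathrm a)$, and it is covered. LP-Struct refutes $\{T(\mathrm a,z)\}$, but it does not refute $\{T(\mathrm a,z),T(\mathrm a,z)\}$.

Indeed, every $\to$-normal goal reached from the latter contains four atoms $T(z,w)$, $T(z,w)$, $T(z,w')$, $T(z,w')$, where $z,w,w'$ are distinct variables and $w,w'$ occur nowhere else. This holds after the first two rewriting steps. Up to renaming, a $\sub$ step binds the first argument of the selected atom to $\mathrm a$, possibly the second as well, and nothing else. If it leaves $z$ unbound, the four atoms persist. If it binds $z$, then one of $w,w'$ stays unbound, say $w$. The two copies of $T(\mathrm a,w)$ must then be rewritten by $\kappa_2$, which recreates the pattern.
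\end{example}

\section{A Proof System for LP-Struct}\label{sec:hist}

Example~\ref{ex:twice} shows that the fate of an atom depends on the order in which its variables are bound, and on which atom binds them. We therefore refine atomic formulas to record this information. The idea of describing a process by a sequence of input and output substitutions comes from concurrent logic programming \cite{GMS,BP}.

\begin{definition}[Histories]
A \emph{history} is a word $A_0\,m_1\,A_1\cdots m_k\,A_k$, where $k\ge0$, $A_0<\dots<A_k$, and each mark $m_t$ is $!$ or $?$. Each atom is taken up to renaming. If only $A_0\le\dots\le A_k$ holds, the \emph{contraction} of the word deletes each $m_tA_t$ with $A_t\approx A_{t-1}$.
\end{definition}

The mark $!$ says that the instantiation was made while solving this atom. The mark $?$ says that it came from elsewhere.

Let $Z$ be a part of a tuple $Y$ of atoms. A substitution $\sigma$ is \emph{confined to $Z$ in $Y$} if every variable in $\FV(Y)\setminus\FV(Z)$ is fixed by $\sigma$ and does not occur in $\sigma Z$.

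\begin{definition}[History System]\label{def:hist}
The judgement $\vdash h$ on histories is given by three rules:
\[
\frac{\vdash(\gamma A)\,w}{\vdash A\ !\ (\gamma A)\,w}\ \mathit{sub}
\qquad
\frac{\vdash A'\,w}{\vdash A\ ?\ A'\,w}\ \mathit{wait}
\qquad
\frac{\vdash h_1\ \ \cdots\ \ \vdash h_m}{\vdash h_0}\ \mathit{match}
\]
In $\mathit{sub}$ and $\mathit{wait}$, the atom $A$ is not matchable, $\gamma$ is an mgu of $A$ and a head, and $A<A'$.

In $\mathit{match}$, take a step $\{A\}\to\{B_1,\dots,B_m\}$. Let $X^0=(A,B_1,\dots,B_m)$, with components numbered $0,\dots,m$. Take a chain $X^0<\dots<X^k$ and indices $o_1,\dots,o_k$ such that, up to renaming, $X^t$ arises from $X^{t-1}$ by a substitution confined to component $o_t$. Then $h_j$ is the contraction of $X^0_j\,m_1\,X^1_j\cdots m_k\,X^k_j$. For $j\ge1$, the mark $m_t$ is $!$ iff $o_t=j$. For $j=0$, it is $!$ iff $o_t\ne0$.
\end{definition}

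\begin{example}
In Example~\ref{ex:twice}, $\mathit{match}$ with $\kappa_1$ gives $\vdash T(\mathrm a,\mathrm a)$. From this we get both $\vdash T(z,w)\,!\,T(\mathrm a,\mathrm a)$ and $\vdash T(z,w)\,?\,T(\mathrm a,\mathrm a)$. Then $\mathit{match}$ with $\kappa_2$ gives $\vdash T(\mathrm a,z)\,!\,T(\mathrm a,\mathrm a)$.
\end{example}

\begin{theorem}[Soundness and Completeness]\label{thm:hist}
For every program, a query $A$ has an LP-Struct refutation with answer $A'$ iff some history from $A$ to $A'$ without the mark $?$ is derivable.
\end{theorem}

So the two procedures succeed on the same queries exactly when every query with a provable instance begins a derivable history without $?$. Without function symbols, goals can still grow unboundedly, but histories cannot. This gives the second part of the next theorem.

\begin{theorem}[Complexity of Equivalence]\label{thm:complex}
Consider the problem whether, for a given $\Phi$, LP-Struct and LP-Unif succeed on the same queries.
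\begin{enumerate}
\item The problem is $\Pi^0_2$-complete, and so is answer-completeness.
\item For function-free programs and queries, the problem is EXPTIME-complete.
\end{enumerate}
The lower bounds hold for productive programs in which only one pair of heads violates coherence.
\end{theorem}

Thus, once proof terms are ignored, no decidable or even semi-decidable condition characterises agreement on successful queries for all productive programs.

\section{Conclusions and Future Work}

For programs that are not flat, coherence and productivity together are necessary and sufficient for LP-Struct to reproduce the fair derivations of LP-Unif with their proof terms and answers. The two conditions have separate roles. Coherence ensures that eager matching never excludes a formula. Productivity ensures that it never postpones an atom forever.

When only answers matter, coverage is the exact condition for productive programs without existential variables. The history system describes the answers to queries for all programs.

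We leave two questions open. Theorem~\ref{thm:complex}(2) concerns single atoms, and Example~\ref{ex:twice} shows that conjunctions can behave differently. We do not know whether answer-completeness for all goals is decidable for function-free programs. It would also be useful to have a version of Theorem~\ref{thm:cover} for answers computed at infinity, in the setting of \cite{KJS,KL}.

\appendix
\section{Proof of Theorem \ref{thm:hist}}

We first prove two lemmas on confined substitutions.

\begin{lemma}\label{lem:det}
If $\sigma$ and $\sigma'$ are confined to $Z$ in $Y$, and $\sigma Z\approx\sigma'Z$, then $\sigma Y\approx\sigma'Y$. In particular, $\sigma Z\approx Z$ implies $\sigma Y\approx Y$.
\end{lemma}
\begin{proof}
Let $W=\FV(Y)\setminus\FV(Z)$. Then $\FV(\sigma Y)$ is the disjoint union of $\FV(\sigma Z)$ and $W$, and likewise for $\sigma'$. Extend the renaming from $\sigma Z$ to $\sigma'Z$ by the identity on $W$. It takes $\sigma x$ to $\sigma'x$ for every $x\in\FV(Y)$. \qed
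\end{proof}

Let $C=(C_0,\dots,C_m)$, where each $C_j$ is a tuple of atoms with a distinguished atom $X_j$, and let $X=(X_0,\dots,X_m)$. Call $C$ \emph{separated} if, for $i\ne l$, every variable common to $C_i$ and $C_l$ occurs in both $X_i$ and $X_l$.

\begin{lemma}\label{lem:sep}
Let $C$ be separated, and let $\sigma$ be confined to $C_j$ in $C$. Then
\begin{enumerate}
\item $\sigma$ is confined to $X_j$ in $X$;
\item for $i\ne j$, $\sigma$ is confined to $X_i$ in $C_i$;
\item $\sigma C$ is separated.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By separation, a variable of $X$ outside $X_j$ is outside $C_j$. So it is fixed and does not occur in $\sigma X_j$.

2. A variable $x$ of $C_i$ outside $X_i$ is outside $C_j$, so it is fixed and does not occur in $\sigma C_j$. Each variable $y$ of $X_i$ either lies in $C_j$ or is fixed. In both cases $x$ does not occur in $\sigma y$.

3. Let $z$ occur in $\sigma x$ and in $\sigma y$, with $x$ in $C_i$, $y$ in $C_l$ and $i\ne l$. If $x$ is outside $C_j$, then $z=x$ does not occur in $\sigma C_j$. So $y$ is outside $C_j$ too, and $y=z=x$. This variable lies in $X_i$ and $X_l$, and hence in $\sigma X_i$ and $\sigma X_l$. The case of $y$ outside $C_j$ is symmetric.

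Now let both lie in $C_j$. If $i\neq j$, then $x$ lies in $X_i$ and $X_j$, so $z$ occurs in $\sigma X_i$ and $\sigma X_j$. The same holds for $l$ if $l\ne j$. At least one of $i,l$ differs from $j$, so $z$ occurs in both $\sigma X_i$ and $\sigma X_l$. \qed
\end{proof}

Next we give histories an operational meaning.

\begin{definition}[Open Refutations]
An \emph{open refutation} of $A$ is a finite sequence of pairs $(I;\Gamma)$, taken up to renaming, that starts with $(A;\{A\})$ and ends with $\Gamma=\emptyset$. Each step is one of the following:
\begin{itemize}
\item a $\to$ step on $\Gamma$;
\item an \emph{own} step, which is a $\sub$ step on $\Gamma$ whose unifier is also applied to $I$;
\item an \emph{external} step, which applies a substitution confined to $I$ in $(I;\Gamma)$.
\end{itemize}
The last two require $\Gamma$ to be $\to$-normal, and $\Gamma$ may already be empty at an external step. Record $A$, then $!\,I$ after each own step and $?\,I$ after each external step. The contraction of this word is the \emph{history} of the open refutation. An own or external step is \emph{visible} if it survives the contraction, and \emph{silent} otherwise.
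\end{definition}

By Lemma~\ref{lem:det}, silent external steps are renamings and can be deleted. So open refutations whose history has no $?$ amount to LP-Struct refutations, and the last atom of the history is the answer. Theorem~\ref{thm:hist} therefore follows from Lemmas~\ref{lem:split} and~\ref{lem:merge} below.

Both proofs use the following bookkeeping for a sequence of such steps that begins with $\{A\}\to\{B_1,\dots,B_m\}$. Let $X$ be the current instance of $(A,B_1,\dots,B_m)$, and let $\Gamma_j$ consist of the current descendants of $B_j$. Put $C_0=X_0$ and $C_j=(X_j;\Gamma_j)$ for $j\ge1$. We choose all new variables fresh for $C$, and let external steps bind only variables of $X_0$; by Lemma~\ref{lem:det} this loses nothing. Then an own step in $\Gamma_j$ is confined to $C_j$ in $C$, and an external step is confined to $C_0$.

Initially $\Gamma_j=\{X_j\}$, so $C$ is separated. A $\to$ step adds only fresh variables to one component. Together with Lemma~\ref{lem:sep}(3), this shows that $C$ stays separated.

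\begin{lemma}\label{lem:split}
The history of every open refutation is derivable.
\end{lemma}
\begin{proof}
By induction on its length. Suppose $A$ is not matchable. The first step is own or external, and leads to some $(A';\{A'\})$. Apply the induction hypothesis to the remaining steps, and then use $\mathit{sub}$ or $\mathit{wait}$ if $A<A'$.

Suppose $A$ is matchable. The first step is a $\to$ step, so we can use the bookkeeping above. Fix $j\ge1$ and follow $C_j$ alone. The $\to$ steps and own steps in $\Gamma_j$ act on $C_j$ as steps of the same kind. Every other own or external step acts on $C_j$ as an external step, by Lemma~\ref{lem:sep}(2). At each own or external step $\Gamma_j$ is $\to$-normal, because the whole goal is. We thus obtain a shorter open refutation of $B_j$. Its history $h_j$ is derivable by induction.

Now list the values of $X$, omitting steps that only rename it. Let $o_t$ be the component to which the $t$-th remaining step is confined. By Lemma~\ref{lem:sep}(1), this is a chain as required in $\mathit{match}$. Its premises are $h_1,\dots,h_m$, and its conclusion is the history of the given open refutation. \qed
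\end{proof}

\begin{lemma}\label{lem:merge}
Every derivable history is the history of an open refutation.
\end{lemma}
\begin{proof}
By induction on the derivation. For $\mathit{sub}$ and $\mathit{wait}$, prefix one own or external step.

For $\mathit{match}$, let $d_j$ be an open refutation with history $h_j$ and no silent external steps, for $1\le j\le m$. We start with the $\to$ step of the rule and interleave the $d_j$. At stage $t$ we maintain two properties. First, $X\approx X^t$. Second, each $C_j$ is a variant of a pair in $d_j$, reached after exactly the visible steps that correspond to $X^0,\dots,X^t$. Both hold for $t=0$.

Within a stage, perform the pending $\to$ steps of every $d_j$. Each $d_j$ is then finished or about to take an own or external step, so the whole goal is $\to$-normal. If the next step of some $d_j$ is a silent own step, perform it. By Lemmas~\ref{lem:sep}(1) and~\ref{lem:det}, it only renames $X$. By Lemmas~\ref{lem:sep}(2) and~\ref{lem:det}, it then only renames each other $C_i$. Repeat these two operations until every $d_j$ is finished or at a visible step. The goal is again $\to$-normal.

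Suppose $t<k$, and let $j=o_{t+1}$. Since $X^t<X^{t+1}$, Lemma~\ref{lem:det} gives $X^t_j<X^{t+1}_j$. If $j\ge1$, then $h_j$ continues with $!\,X^{t+1}_j$. So the next step of $d_j$ is an own step with this result, and we perform it. If $j=0$, we perform an external step that takes $X_0$ to a variant of $X^{t+1}_0$ with fresh variables. In both cases the new $X$ is a variant of $X^{t+1}$, by Lemmas~\ref{lem:sep}(1) and~\ref{lem:det}.

Now let $i\ge1$ and $i\ne j$. By Lemma~\ref{lem:sep}(2), the substitution just applied is confined to $X_i$ in $C_i$. If $X^{t+1}_i\approx X^t_i$, it only renames $C_i$. Otherwise $h_i$ continues with $?\,X^{t+1}_i$, so the next step of $d_i$ is external. By Lemma~\ref{lem:det}, that step has the same effect on $C_i$ as our substitution. So both properties hold at stage $t+1$.

At the end of stage $k$ no visible steps remain. Hence every $d_j$ is finished and the goal is empty. Up to renaming, $X_0$ has changed only between stages, by an external step if $o_t=0$ and by an own step otherwise. So the history is $h_0$. \qed
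\end{proof}

\section{Proof of Theorem \ref{thm:complex}}

By soundness of LP-Struct and completeness of LP-Unif, a query that succeeds in LP-Struct also succeeds in LP-Unif. Only the converse is in question, and answer-completeness implies it.

\paragraph{Upper bounds.}
The converse says that for every LP-Unif refutation of a query there exists an LP-Struct refutation of it. This is a $\Pi^0_2$ statement. Answer-completeness has the same form, with the universal quantifier ranging over $G$, $\theta$ and proofs of $\theta G$.

Let $\Phi$ be function-free and of size $N$. Let $K$ consist of its constants and $N$ further constants. Queries whose predicate is not in $\Phi$ fail in both procedures, and constants not in $\Phi$ can be renamed injectively. So it suffices to consider queries over $K$ with predicates of $\Phi$. A refutation of such a query uses only constants in $K$. So does the derivation that Lemma~\ref{lem:split} builds from it.

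A proper function-free instantiation reduces the number of distinct variables. Hence histories, and the chains in $\mathit{match}$, have at most $N$ steps. Each atom or tuple in them has at most $N$ argument positions. Up to renaming, there are therefore $2^{N^{O(1)}}$ histories and rule instances over $K$. They can be listed in exponential time, using Lemma~\ref{lem:det} to compute each $X^t$ from $X^{t-1}$ and $X^t_{o_t}$.

Closing under the rules takes exponential time, and by Theorem~\ref{thm:hist} it yields all queries over $K$ that succeed in LP-Struct. The same computation for $D(\Phi)$ yields those that succeed in LP-Unif, by Proposition~\ref{prop:dispatch}. We compare the two sets.

\paragraph{Lower bounds.}
Both reductions use one construction. Let $\Psi$ be a program with unary predicates $U$ and $V$. Let $\Phi$ consist of $D_0(\Psi)$ and the following formulas, where $R$ and $Z$ are new:
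\begin{center}
$\kappa_1: V(x),Z(y)\Rightarrow R(x,y)$ \qquad
$\kappa_2: U(x)\Rightarrow R(x,0)$ \qquad
$\kappa_3:\ \Rightarrow Z(0)$
\end{center}
By Proposition~\ref{prop:dispatch}, and since $R$ occurs in no body, $\Phi$ is productive. Only the pair $\kappa_1,\kappa_2$ violates coherence.

\begin{lemma}\label{lem:gadget}
If $V(t)$ is provable whenever $U(t)$ is, then $\Phi$ is answer-complete. If, for some ground $t$, the atom $U(t)$ is provable and $V(t)$ is not, then the query $R(t,y)$ succeeds in LP-Unif but not in LP-Struct.
\end{lemma}
\begin{proof}
In the first case, deleting $\kappa_2$ does not change the provable atoms. The remaining program is coherent, and so answer-complete by Theorem~\ref{thm:cover}. It has the same matchable atoms as $\Phi$, because the head of $\kappa_1$ generalises that of $\kappa_2$. So its LP-Struct derivations are LP-Struct derivations of $\Phi$.

In the second case, LP-Unif succeeds through $\kappa_2$. LP-Struct must begin with $\to_{\kappa_1}$, which produces the unprovable ground atom $V(t)$. By soundness it cannot succeed. \qed
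\end{proof}

For part 1, let $\varphi_e$ be the $e$-th partial recursive function, and write $\bar n$ for $\mathrm s^n(0)$. Every partial recursive function is computed on such numerals by a logic program \cite{SS,Lloyd}. So there is a fixed program with a predicate $E$ such that $E(\bar e,\bar n,y)$ has a provable instance iff $\varphi_e(n)$ is defined. Given $e$, obtain $\Psi$ by adding
\[
\Rightarrow U(0),\qquad U(x)\Rightarrow U(\mathrm s(x)),\qquad E(\bar e,x,y)\Rightarrow V(x).
\]
If $\varphi_e$ is total, Lemma~\ref{lem:gadget} shows that $\Phi$ is answer-complete. Otherwise it gives a query on which the two procedures differ. Totality is $\Pi^0_2$-complete \cite{Rogers}, so both problems are $\Pi^0_2$-hard.

For part 2, it is EXPTIME-complete to decide whether a given function-free program proves a given ground atom $A$ \cite{DEGV}. Obtain $\Psi$ from that program by adding $\Rightarrow U(0)$ and $A\Rightarrow V(0)$, with $U$ and $V$ new. Then $\Phi$ is function-free and computable in polynomial time. By Lemma~\ref{lem:gadget}, the two procedures succeed on the same function-free queries iff $A$ is provable. \qed

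\end{document}
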